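# In High Dimensions, Convex Confidence Sets Based on Sparse Estimators Need Not Have Large Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** An honest confidence set that contains a sparse estimator must have large diameter. We ask whether such a set, if convex, must also have large volume. Consider a $k$-variate normal mean with identity covariance matrix and a fixed confidence level. For $k$ sufficiently large, the hard-thresholding, adaptive LASSO and SCAD ($a\le 4$) estimators with threshold $\lambda$ lie in a convex confidence set that dominates the standard ball in volume and coverage if and only if $2\lambda^2$ is at most the squared radius of that ball. For all $k\ge2$, over all estimators with false inclusion probabilities at most $\varepsilon$, the minimax volume of convex sets is the standard volume times a factor of exact order $1+\sqrt{\log(1/\varepsilon)/k}$. We find the sharp constant when this factor diverges.

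*MSC Subject Classifications:* Primary 62F25; secondary 62C20, 62J07.

*Keywords:* sparse estimator, confidence set, volume, thresholding, Stein effect, minimaxity.

## 1 Introduction

Pötscher (2009) proved that, under a contiguity condition, a confidence set that contains a sparse estimator and has guaranteed coverage cannot have diameter of the usual order. Later work has quantified this loss. Pötscher and Schneider (2010) and Schneider (2016) showed that fixed-width intervals around thresholding estimators are longer than the standard interval. Amann and Schneider (2023) obtained regions around the consistently tuned adaptive LASSO that are larger than the standard ellipsoid by an order of magnitude. On the positive side, Farchione and Kabaila (2010) showed that certain variable-width intervals, which have advantages when the parameter is zero, contain these estimators for suitable tuning parameters.

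The classical measure of size for a multivariate confidence set, however, is volume. Does sparsity have a price in volume? Without a shape restriction it does not, because one can add the estimate to the standard set as an isolated point. We therefore require convexity, which forces the set to fill the gap between the estimate and the other values it contains.

The answer depends on the dimension $k$. For fixed $k$, in locally asymptotically normal models, Pötscher's conclusion carries over to volume (Proposition 9). Our main result is that it can fail completely for large $k$. Take a normal mean with identity covariance matrix, and let $q_k\sim k$ be the squared radius of the standard ball. This ball always contains the hard-thresholding estimator only if the threshold satisfies $\lambda^2\le q_k/k\approx1$. Yet for large $k$ and every $\lambda^2\le q_k/2$ we construct a convex set that contains the estimator, has smaller volume than the ball for every sample, and has higher coverage for every parameter value. The bound $q_k/2$ is exact. The factor $2$ is the largest dimension in which there is no Stein effect.

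Sets dominating the standard ball for $k\ge3$ go back to Stein (1962), Brown (1966), Joshi (1967) and Hwang and Casella (1982); see Casella and Hwang (2012) for a survey. They shrink toward a given point or subspace and are not designed to contain an estimator that selects variables. Zhou and Hwang (2005) constructed minimax point estimators that do select variables. Their threshold tends to zero as any one observation grows, so the probability of a false inclusion is not controlled. We know of no earlier domination result for convex sets containing a consistently tuned thresholding estimator. Our construction uses the truncated shrinkage estimators of Stein (1981), and the converse adapts the method of Blyth (1951) and Joshi (1969).

Section 2 proves the main result and also covers correlated observations. Section 2.1 treats arbitrary estimators, and Section 2.2 returns to fixed dimension. Section 3 works out the case of model selection by BIC.

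## 2 On the volume of convex confidence sets based on sparse estimators

Let $Y\sim N(\theta,\Sigma)$ with $\theta\in\mathbb R^k$ and $k\ge2$, where $\Sigma$ is known, positive definite, and has unit diagonal. [This covers the least squares estimator in a Gaussian regression with known variance, after each coordinate is divided by its standard deviation. The rescaling preserves zeros, convexity and ratios of volumes.] We write $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, $\langle x,z\rangle=x'\Sigma^{-1}z$ and $\|x\|^2=\langle x,x\rangle$.

Fix $\delta\in(0,1)$. Let $F_k$ be the $\chi^2_k$ distribution function, $q=q_k=F_k^{-1}(\delta)$, and $R=\sqrt q$. We use the standard facts
$$
q_k/k\to1,\qquad q_k-q_{k-1}\to1,\qquad F_k'(q_k)\asymp k^{-1/2},\qquad \sup|F_k''|=O(1/k). \tag{1}
$$
The standard confidence set is $S(y)=\{\theta:\|\theta-y\|\le R\}$. Its volume is denoted by $v$.

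A confidence set is a Borel subset of $\mathbb R^k\times\mathbb R^k$ with sections $C(y)$. It is *honest* if $P_\theta(\theta\in C(Y))\ge\delta$ for all $\theta$, and *convex* if every $C(y)$ is convex. As in Pötscher (2009), it is *based on* $\hat\theta$ if $\hat\theta(Y)\in C(Y)$ almost surely. Put
$$
V(\hat\theta)=\inf_C\ \sup_{\theta\in\mathbb R^k}E_\theta\operatorname{vol}C(Y),
$$
where the infimum is over honest convex sets based on $\hat\theta$. The standard set is minimax, so $V(\hat\theta)\ge v$. [This classical fact also follows from the proof of Lemma 5.]

We call $\hat\theta$ a *thresholding estimator with threshold* $\lambda>0$ if, for all $y$ and $i$,
$$
\hat\theta_i(y)=0\ \text{ when }|y_i|\le\lambda,\qquad |\hat\theta_i(y)-y_i|\le\min\{\lambda,\,2\lambda^2/|y_i|\}. \tag{2}
$$

**Remark 1** Condition (2) holds for hard-thresholding, $y_i\mathbf 1(|y_i|>\lambda)$, and for the adaptive LASSO rule $y_i(1-\lambda^2/y_i^2)_+$. It also holds for the SCAD rule with parameter $2<a\le4$, which includes the customary $a=3.7$. For that rule, $|\hat\theta_i-y_i|$ equals $\min(|y_i|,\lambda)$ if $|y_i|\le2\lambda$, and $(a\lambda-|y_i|)_+/(a-2)$ otherwise. The product of the last expression with $|y_i|$ is nonincreasing for $|y_i|\ge2\lambda$. Soft-thresholding does not satisfy (2); see Remark 6.

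**Theorem 2** *Let $\hat\theta$ be a thresholding estimator with threshold $\lambda$.*

*(a) For every $\kappa\in(0,1]$ there is $k_0$, depending only on $\delta$ and $\kappa$, with the following property. If $k\ge k_0$, all eigenvalues of $\Sigma$ are at least $\kappa$, and $2\lambda^2\le\kappa q$, then the convex set $C$ in (5) below is based on $\hat\theta$ and satisfies*
$$
\operatorname{vol}C(y)<v\ \text{ for all }y,\qquad P_\theta(\theta\in C(Y))>\delta\ \text{ for all }\theta. \tag{3}
$$

*(b) For every $k\ge2$, if $2\lambda^2>(1-\max_{i\ne j}|\Sigma_{ij}|)\,q$, then $V(\hat\theta)>v$.*

If all off-diagonal entries of $\Sigma$ equal $\rho\ge0$, its smallest eigenvalue is $1-\rho$, and the two bounds coincide.

**Corollary 3** *Suppose all off-diagonal entries of $\Sigma$ equal $\rho\in[0,1)$, and $k\ge k_0(\delta,1-\rho)$. For a thresholding estimator with threshold $\lambda$, the following are equivalent:*

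1. *some convex set based on $\hat\theta$ satisfies (3);*
2. *$V(\hat\theta)=v$;*
3. *$2\lambda^2\le(1-\rho)q_k$.*

The proof of part (a) starts from the observation that, in high dimensions, joining a distant point to a ball adds little volume. Let $\omega_k$ be the volume of the Euclidean unit ball, and let $c_k=\omega_{k-1}/(k\omega_k)$.

**Lemma 4** *Let $B$ be a ball of radius $r$ for an inner product on $\mathbb R^k$, and let $p$ have distance $r\sqrt{1+u}$ from its center, $u\ge0$. Then*
$$
\frac{\operatorname{vol}\operatorname{conv}(B\cup\{p\})}{\operatorname{vol}B}=1+H_k(u),\qquad H_k(u)=c_k\int_1^{\sqrt{1+u}}(1-t^{-2})^{(k-1)/2}\,dt .
$$
*Moreover, $c_k\le(2\pi(k-1))^{-1/2}$, and for $k\ge7$,*
$$
H_k(u)\le0.31\,u^3/(k-6)^3. \tag{4}
$$

**Proof.** By an affine map, assume that $B$ is the Euclidean unit ball and that $p=(d,0,\dots,0)'$ with $d>1$. Put $s=1/d$. The hull consists of $B\cap\{x_1\le s\}$ and a cone with base radius $\sqrt{1-s^2}$ and height $d-s$. Its volume is
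$$
\omega_{k-1}\left[\int_{-1}^s(1-x^2)^{(k-1)/2}dx+\frac{(1-s^2)^{(k+1)/2}}{ks}\right].
$$
The derivative of this expression in $d$ is $k^{-1}\omega_{k-1}(1-d^{-2})^{(k-1)/2}$, which gives the formula. The bound on $c_k=\Gamma(k/2)/\{2\sqrt\pi\,\Gamma((k+1)/2)\}$ follows from log-convexity of the gamma function.

For $k\ge7$, the function $z^{5/2}(1+z)^{-(k-1)/2}$ is maximal at $z=5/(k-6)$, where it is at most $\{5/(e(k-6))\}^{5/2}$. Substitute $w=t^2-1$ in the integral, apply this bound with $z=1/w$, and use $dt\le dw/(2\sqrt w)$. This gives
$$
H_k(u)\le c_k\{5/(e(k-6))\}^{5/2}\,u^3/6 .
$$
Since $(5/e)^{5/2}/(6\sqrt{2\pi})<0.31$, (4) follows. ∎

**Proof of Theorem 2(a).** In this proof $K$ denotes constants depending only on $\delta$ and $\kappa$. Terms $o(1)$ refer to $k\to\infty$ and are uniform in $\Sigma,\lambda,\hat\theta,y$ and $\theta$.

*Step 1: The set.* Let $t_j(y)$ be the $j$-th smallest of $|y_1|,\dots,|y_k|$. Let $\psi_j(y)$ be the vector obtained by clipping each coordinate of $y$ to $[-t_j(y),t_j(y)]$. Define
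$$
A_j=|\psi_j|^2+\kappa kq,\qquad g=\frac\kappa k\sum_{j=3}^k\frac{(j-2)\psi_j}{A_j},\qquad G=\frac\kappa k\sum_{j=3}^k\frac{(j-2)^2}{A_j}.
$$
[Apart from the constant added to the denominator, the summands of $g$ are the truncated shrinkage terms of Stein (1981).] We have $0<G\le k/(3q)$, so $G\le1$ for large $k$. Set
$$
B(y)=\{\theta:\|y-g(y)-\theta\|^2\le q-\tfrac45G(y)\},\qquad C(y)=\operatorname{conv}\big(B(y)\cup\{\hat\theta(y)\}\big). \tag{5}
$$

Suppose the $|y_i|$ are distinct and nonzero. Near such a point, $\psi_j$ depends only on the $j$ coordinates of smallest modulus and agrees with $y$ in those coordinates. Also, $|\psi_j|^2$ is a quadratic form in them. Hence $\operatorname{div}\psi_j=j$ and $\psi_j'\nabla A_j=2|\psi_j|^2\le2A_j$, so that $\operatorname{div}(\psi_j/A_j)\ge(j-2)/A_j$. The Cauchy–Schwarz inequality gives $|g|^2\le\kappa G$ everywhere. Thus
$$
\operatorname{div}g\ge G\ \text{ a.e.},\qquad \|g\|^2\le G. \tag{6}
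$$

Each coordinate of $\psi_j$ is the median of $-t_j$, $y_i$ and $t_j$. It is therefore $1$-Lipschitz for the maximum norm, and $|\psi_j(y)-\psi_j(\tilde y)|\le\sqrt k\,|y-\tilde y|_\infty$. Furthermore, $A_j\ge\kappa kq$, and the Jacobian of $x\mapsto x/(|x|^2+b)$ has operator norm at most $1/(|x|^2+b)$. So $g$ and $\log G$ are Lipschitz. Along any line $y=\theta+rU$, for almost every $r$,
$$
|\partial_r\log G|\le\frac{2|U|_\infty}{\sqrt{\kappa q}},\qquad
\|\partial_rg\|\le\frac{\sqrt\kappa}{k}\sum_{j=3}^k\frac{(j-2)\sqrt k\,|U|_\infty}{A_j}\le|U|_\infty\sqrt{\frac G{\kappa q}}. \tag{7}
$$

*Step 2: Volume.* Fix $y$. Put $p_j=\min(1,2\kappa q/t_j^2)$ and $J=\sum_{j=3}^kp_j$. By (2) and $2\lambda^2\le\kappa q$,
$$
D^2:=\|\hat\theta(y)-y\|^2\le\frac q2\sum_{j=1}^kp_j\le q\,(1+J/2). \tag{8}
$$
On the other hand, $A_j\le kt_j^2+\kappa kq\le3\kappa kq/p_j$. Since $0<p_j\le1$,
$$
G\ge\frac1{3k^2q}\sum_{j=3}^k(j-2)^2p_j\ge\frac1{3k^2q}\int_0^Jt^2dt=\frac{J^3}{9k^2q}.
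$$
Let $x=(9qG/k)^{1/3}$. Then $J\le kx$, $\ G\le\sqrt G\le Kx$, and $D\le Kk$.

By (6), the distance from $\hat\theta(y)$ to the center of $B(y)$ is at most $D+\sqrt G$. If $\hat\theta(y)\notin B(y)$, Lemma 4 therefore applies with
$$
u\le\frac{(D+\sqrt G)^2-q+G}{q-1}\le\frac{qkx/2+Kkx}{q-1}=(1+o(1))\frac{kx}2 .
$$
Otherwise take $u=0$. In both cases (4) gives $H_k(u)\le(0.31\cdot\frac98+o(1))G$, which is at most $0.36\,G$ for large $k$. Hence, for large $k$,
$$
\frac{\operatorname{vol}C(y)}v=\Big(1-\frac{4G}{5q}\Big)^{k/2}(1+H_k(u))\le\exp\Big\{\Big(0.36-0.4\,\frac kq\Big)G\Big\}<1 .
$$

*Step 3: Coverage.* Fix $\theta$ and let $G_0=G(\theta)$. Since $G_0$ can be arbitrarily small, all errors must be bounded in proportion to it.

Write $Y=\theta+rU$, where $r^2\sim\chi_k^2$ and $\Sigma^{-1/2}U$ is uniform on the unit sphere and independent of $r$. Let $N=|U|_\infty$. Because $\Sigma$ has unit diagonal, $N\le1$ and
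$$
EN^2=k^{-1}E|Y-\theta|_\infty^2\le K(\log k)/k .
$$
By (6), we have $\theta\in B(Y)$ whenever $r^2-q\le W(r)$, where
$$
W(r)=2r\langle U,g(\theta+rU)\rangle-\tfrac95G(\theta+rU).
$$
By (7),
$$
e^{-KN}G_0\le G(\theta+rU)\le e^{KN}G_0\qquad(0\le r\le2R). \tag{9}
$$

Let $w=W(R)$, which is a function of $U$ alone. The divergence theorem, used as in Brandwein and Strawderman (1991), shows that $E[R\langle U,g(\theta+RU)\rangle]$ equals $q/k$ times the average of $\operatorname{div}g$ over $S(\theta)$. By (6), (9) and $EN\to0$,
$$
Ew\ge\Big(\frac{2q}kEe^{-KN}-\frac95Ee^{KN}\Big)G_0=\Big(\frac15+o(1)\Big)G_0. \tag{10}
$$

Next put $X=|\langle U,g(\theta)\rangle|+N\sqrt{G_0}$, so that $X\le2$. As $E\langle U,g(\theta)\rangle^2=\|g(\theta)\|^2/k$, we have $EX^2\le KG_0(\log k)/k$. On $[0,2R]$, (7) and (9) give $|\langle U,g(\theta+rU)\rangle|\le KX$ and $|W'(r)|\le KX$ almost everywhere. Consequently
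$$
|w|\le K(RX+G_0),\qquad Ew^2\le KG_0\log k,\qquad |W(r)-w|\le\zeta\,|r^2-q|\quad(0\le r\le2R),
$$
where $\zeta=KX/R$.

Let $T=w-2\zeta|w|$. For large $k$ we have $\zeta\le1/2$ and $|T|\le2|w|\le3q$. If $r^2-q\le T$, then $r\le2R$. Since $t\mapsto t+\zeta|t|$ is increasing, we then also have
$$
r^2-q+\zeta|r^2-q|\le T+\zeta|T|\le w,
$$
and hence $r^2-q\le W(r)$. By independence of $r$ and $U$, Taylor's theorem, and (1),
$$
P_\theta(\theta\in C(Y))\ge EF_k(q+T)\ge\delta+F_k'(q)\big\{ET-Kk^{-1/2}ET^2\big\}.
$$
Here $ET^2\le KG_0\log k$, and the Cauchy–Schwarz inequality gives $ET\ge Ew-KG_0(\log k)/k$. By (10), the expression in braces is at least $(\frac15+o(1))G_0$. It is positive for all $\theta$ once $k$ is large. ∎

For the converse we show that the Stein effect gives no help where only two coordinates are small. This extends the uniqueness of the standard set in the plane (Joshi (1969)) to neighborhoods of a subspace of codimension two.

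**Lemma 5** *Suppose $V(\hat\theta)\le v$. For every bounded Borel set $A\subset\mathbb R^2$ and every $\eta>0$, the set*
$$
\{y\in A\times[-T,T]^{k-2}:\|\hat\theta(y)-y\|\ge R+\eta\} \tag{11}
$$
*has Lebesgue measure $o(T^{k-2})$ as $T\to\infty$.*

**Proof.** Here the constants $K$ may depend on $k$, $\Sigma$ and $\delta$. Let $f$ be the $N(0,\Sigma)$ density and $c$ its value on $\{\|z\|=R\}$. Write $\bar y=(y_1,y_2)'$. For $0<\alpha\le1$ and $T\ge1$, define
$$
p(\theta)=(1+|\bar\theta|)^{-\alpha}e^{-|\theta|/T},\qquad m=p*f,\qquad w(y)=\frac\alpha{1+|\bar y|}+\frac1T .
$$
The difference $|\log p(y+z)-\log p(y)|$ is bounded both by $2|z|$ and by $w(y)|z|(1+|z|)$. Hence $|p(y+z)/p(y)-1|\le w(y)e^{4|z|}$. Integrating these bounds against $f$ gives $K^{-1}\le m/p\le K$ and $|m/p-1|\le Kw$. Therefore
$$
|p(y+z)/m(y)-1|\le Kw(y)e^{4|z|}. \tag{12}
$$

Let $C$ be honest, convex and based on $\hat\theta$, with $\sup_\theta E_\theta\operatorname{vol}C(Y)\le v+\xi$. Integrating the coverage and volume conditions against $p$ gives
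$$
\iint\big(\mathbf 1_{C(y)}(\theta)-\mathbf 1_{S(y)}(\theta)\big)\big(f(\theta-y)p(\theta)-c\,m(y)\big)\,d\theta\,dy\ge-c\,\xi\int p .
$$
Put $\Delta(y)=\int_{C(y)\triangle S(y)}|f(\theta-y)-c|\,d\theta$. On the symmetric difference we have $(\mathbf 1_C-\mathbf 1_S)(f-c)=-|f-c|$. With (12), this yields
$$
\frac12\int m\Delta\le c\,\xi\int p+\int m(y)\int\Big(Kw(y)e^{4|z|}f(z)-\tfrac12|f(z)-c|\Big)_+dz\,dy .
$$
The inner integral is at most $Kw(y)^2$. Indeed, $e^{4|z|}f(z)$ is bounded and integrable. For small $w$, the integrand is at most $Kw$ and vanishes outside the shell $\{|f-c|\le Kw\}$, whose volume is $O(w)$. For $w$ bounded away from zero, integrability suffices. Thus
$$
\int m\Delta\le2c\,\xi\int p+K\int pw^2,\qquad \int pw^2\le KT^{k-2}(\alpha+T^{-\alpha}), \tag{13}
$$
where the second bound follows by using polar coordinates in $\bar y$. [Since $w\le\alpha+1/T$, the first bound rules out $\xi<0$. This proves $V(\hat\theta)\ge v$.]

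Suppose now that $C(y)$ contains a point at $\|\cdot\|$-distance at least $R+\eta$ from $y$. If $C(y)$ does not contain the $\|\cdot\|$-ball of radius $R/2$ about $y$, then by separation it misses an open cap of $S(y)$ of height $R/2$. Otherwise it contains the convex hull of that ball and a point at distance $R+\eta$, and this hull protrudes from $S(y)$. By rotational symmetry in the coordinates $\Sigma^{-1/2}(\theta-y)$, in both cases $\Delta(y)\ge d$ for some $d>0$ that does not depend on $y$ or $C$.

On $A\times[-T,T]^{k-2}$, the function $m$ has a positive lower bound that does not depend on $\alpha$ or $T$. The set (11) does not depend on $C$, so we may let $\xi\downarrow0$ in (13). The measure of (11) is therefore at most a constant times $T^{k-2}(\alpha+T^{-\alpha})$. Let $T\to\infty$ and then $\alpha\downarrow0$. ∎

**Proof of Theorem 2(b).** Relabel the coordinates so that $|\Sigma_{12}|$ is maximal, and let $\bar\Sigma$ be the upper left $2\times2$ block of $\Sigma$. For $\bar y\in[-\lambda,\lambda]^2$ we have $\hat\theta_1=\hat\theta_2=0$, and hence $\|\hat\theta(y)-y\|^2\ge\bar y'\bar\Sigma^{-1}\bar y$. At a suitable corner of the square, the right-hand side equals $2\lambda^2/(1-|\Sigma_{12}|)>q$. The conclusion of Lemma 5 thus fails for a small square $A$ at that corner. ∎

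**Remark 6** *(Soft-thresholding)* Let $\Sigma=I$ and $\hat\theta_i=\operatorname{sign}(y_i)(|y_i|-\lambda)_+$. Then $|\hat\theta(y)-y|^2\le k\lambda^2$, with equality when all $|y_i|\ge\lambda$. By Lemma 5, $V(\hat\theta)=v$ if and only if $k\lambda^2\le q_k$. For large $k$, the LASSO can therefore use thresholds only up to about $1$ at no cost in volume, whereas the estimators of Remark 1 can use thresholds up to about $\sqrt{k/2}$. For fixed-width intervals, in contrast, the LASSO does better than the adaptive LASSO and hard-thresholding (Pötscher and Schneider (2010)).

### 2.1 Confidence sets based on arbitrary estimators

In this subsection $\Sigma=I$, and $v_k=\omega_kq_k^{k/2}$ is the volume of the standard ball in dimension $k$. We measure the sparsity of an estimator by its *false inclusion probability*
$$
\varepsilon(\hat\theta)=\max_i\ \sup_{\theta:\,\theta_i=0}P_\theta(\hat\theta_i\ne0).
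$$
Requiring this to tend to zero is a uniform version of the sparsity condition in Pötscher (2009). With $\Phi$ the standard normal distribution function, a thresholding estimator has $\varepsilon(\hat\theta)\le2\Phi(-\lambda)\le e^{-\lambda^2/2}$. By Corollary 3, for large $k$ one can thus have $V(\hat\theta)=v_k$ together with $\varepsilon(\hat\theta)\le e^{-q_k/4}$. No estimator achieves a better exponent.

**Theorem 7** *Let $\Sigma=I$, $k\ge2$ and $q_k\ge2$. Every estimator with $V(\hat\theta)=v_k$ satisfies*
$$
\varepsilon(\hat\theta)\ge\frac{e^{-q_k/4}}{2\pi e^2q_k}.
$$

**Proof.** Let $r=\sqrt{q/2}\ge1$ and $A=(r,r+1/r]^2$. If $\bar y\in A$ and $\hat\theta_1(y)=\hat\theta_2(y)=0$, then $|\hat\theta(y)-y|\ge|\bar y|>R$. Apply Lemma 5 and let $\eta\downarrow0$. It follows that $(\hat\theta_1,\hat\theta_2)\ne(0,0)$ on all of $A\times[-T,T]^{k-2}$ except for a set of measure $o(T^{k-2})$.

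Take $\bar\theta=(0,r)'$ or $\bar\theta=(r,0)'$, and draw the other coordinates of $\theta$ uniformly from $[-T,T]^{k-2}$. In both cases the density of $\bar Y$ on $A$ is at least $(2\pi)^{-1}e^{-q/4-2}$. The other coordinates of $Y$ are independent of $\bar Y$, and their law is within $o(1)$ of that uniform law in total variation. Add the probability of $\hat\theta_1\ne0$ in the first case to the probability of $\hat\theta_2\ne0$ in the second. Since $A$ has area $2/q$, letting $T\to\infty$ gives $2\varepsilon(\hat\theta)\ge(2/q)(2\pi)^{-1}e^{-q/4-2}$. ∎

We next determine the cost of demanding more sparsity than this. For $0<\varepsilon<1$ let
$$
V_k(\varepsilon)=\inf\{V(\hat\theta):\varepsilon(\hat\theta)\le\varepsilon\},\qquad M=\sqrt{2\log(1/\varepsilon)/k}.
$$

**Theorem 8** *Let $\Sigma=I$. As $M\to\infty$, uniformly in $k\ge2$,*
$$
V_k(\varepsilon)=(1+o(1))\,M\,v_{k-1}. \tag{14}
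$$
*Moreover, for all $k\ge2$ and $0<\varepsilon<1$, the ratio $V_k(\varepsilon)/\{(1+M)v_k\}$ lies between two positive constants that depend only on $\delta$.*

**Proof.** In this proof $K$ depends only on $\delta$, and $o(\cdot)$ refers to $M\to\infty$, uniformly in $k$. By (1), $v_k\asymp v_{k-1}$. The second assertion therefore follows from (14), the monotonicity of $V_k$, and $V_k(\varepsilon)\ge v_k$.

We use two consequences of the local limit theorem. For every $a>0$ there is $c(a)>0$ such that, for all $k\ge2$,
$$
|F_{k-1}(q_{k-1}\pm a)-\delta|\ge c(a)k^{-1/2},\qquad F_{k-1}(q_{k-1}-a)\ge\delta-Kak^{-1/2}. \tag{15}
$$
Fix $\eta\in(0,1/4)$ and put $L=\sqrt k\,M=\sqrt{2\log(1/\varepsilon)}$.

*Lower bound.* Let $\varepsilon(\hat\theta)\le\varepsilon$. Let $C$ be honest, convex and based on $\hat\theta$, with maximal expected volume $\bar V<\infty$. Draw the $\theta_i$ independently from $N(\mu,kM)$, where $\mu=(1-2\eta)L$. The posterior law of $\theta$ is $N(m,\sigma^2I)$, where $m=m(Y)$ and $\sigma^2=kM/(1+kM)$. Note that $\sigma^{k-1}\to1$.

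By Chebyshev's inequality, outside an event of probability $o(1/k)$, both $\sum_i(\theta_i-\mu)^2$ and $\sum_i(m_i-\mu)^2$ are at most $kL^2/\sqrt M$. In that case $|\theta_i|\le(1-\eta)L$ for all but $o(k)$ indices. For any $\theta$ and any index with $|\theta_i|\le(1-\eta)L$, the Neyman–Pearson lemma gives, for large $M$,
$$
P_\theta(\hat\theta_i\ne0)\le\Phi\big(\Phi^{-1}(\varepsilon)+|\theta_i|\big)\le\Phi(-\eta L/2)=o(k^{-2}).
$$
Thus, with probability $1-o(1/k)$, the estimator has $(1-o(1))k$ zero coordinates and
$$
|\hat\theta-m|\ge(1-3\eta)\sqrt k\,L=(1-3\eta)kM. \tag{16}
$$

When (16) holds, let $e=(m-\hat\theta)/|m-\hat\theta|$. For $a\ge-\eta kM$, consider the section of $C(Y)$ by the hyperplane $\{x:e'(x-m)=a\}$. It is the base of a cone contained in $C(Y)$, with apex $\hat\theta$ and height at least $(1-4\eta)kM$. Its $(k-1)$-dimensional volume is therefore at most $\operatorname{vol}C(Y)/\{(1-4\eta)M\}$.

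Let $\Psi(b)$ be the standard Gaussian measure of the centered ball of volume $b$ in $\mathbb R^{k-1}$. This function is increasing and concave, and no set of volume $b$ has larger Gaussian measure. Integrating over the sections under the posterior, and then applying Jensen's inequality, we obtain
$$
\delta\le o(1/k)+\Phi(-\eta kM)+\Psi\Big(\frac{\bar V}{(1-4\eta)M\sigma^{k-1}}\Big).
$$
By (15), $\delta-\Psi((1-\eta)v_{k-1})$ is at least a positive constant times $k^{-1/2}$. Hence $\bar V\ge(1-\eta)(1-4\eta)\sigma^{k-1}Mv_{k-1}$ for large $M$.

*Upper bound.* Let $t(y)$ be $y$ with each coordinate clipped to $[-L,L]$, and let $\hat\theta(y)=y-t(y)$. Then $\varepsilon(\hat\theta)=2\Phi(-L)\le\varepsilon$ and $|t(y)|\le kM$. Put $e(y)=t(y)/|t(y)|$, with $e(0)$ an arbitrary unit vector. For $s\in(0,1)$, to be chosen below, let $C(y)$ be the convex hull of $\hat\theta(y)$ and the ellipsoid
$$
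B(y)=\{x:|x-y|^2-(1-s)(e(y)'(x-y))^2\le r(y)^2\}.
$$
Here $r(y)^2=q_{k-1}+\eta$ if $|t(y)|>2k\sqrt M$, and $r(y)^2=q_k+\eta$ otherwise. The estimate lies on the long axis of $B(y)$. Lemma 4, with $H_k(u)\le c_k\sqrt{1+u}$, gives
$$
\operatorname{vol}C(y)\le\frac{\omega_kr(y)^k}{\sqrt s}+\frac{\omega_{k-1}r(y)^{k-1}|t(y)|}k\le\big(Ks^{-1/2}+K\sqrt M+\exp(K\eta)M\big)v_{k-1}.
$$

It remains to check honesty for large $M$. Write $Z=Y-\theta$, and note that $t$ is $1$-Lipschitz. If $|t(\theta)|\le k\sqrt M$, then $|Z|^2\le q_k$ implies $r(Y)^2=q_k+\eta$, and hence $\theta\in B(Y)$. So the coverage probability is at least $\delta$.

If $|t(\theta)|>k\sqrt M$, then $|e(Y)-e(\theta)|\le2|Z|/(k\sqrt M)$ almost surely. Put $Z_0=e(\theta)'Z$. With probability $1-o(1/k)$ we have $|Z|^2\le kM^{1/4}$, and then $|e(Y)'Z-Z_0|\le2M^{-1/4}$. This implies $(e(Y)'Z)^2\ge(1-s)Z_0^2-4/(s\sqrt M)$. So, for large $M$,
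$$
|Z|^2-(1-s)(e(Y)'Z)^2\le(|Z|^2-Z_0^2)+2sZ_0^2+\eta/2 .
$$
The first term on the right is $\chi^2_{k-1}$ and independent of $Z_0$. By (15), the coverage probability is at least
$$
EF_{k-1}(q_{k-1}+\eta/2-2sZ_0^2)-o(1/k)\ge\delta+\frac{c(\eta/4)P(8sZ_0^2\le\eta)-Ks}{\sqrt k}-o(1/k).
$$
Choose $s$, depending only on $\eta$ and $\delta$, so that the numerator is positive. Then $C$ is honest for large $M$. Letting $\eta\downarrow0$ in the two bounds proves (14). ∎

For $\Sigma=I$, the relative cost of sparsity thus diverges exactly when $\log(1/\varepsilon)/k$ diverges. When $M$ is bounded but beyond the free range, we have determined this cost only up to constant factors.

### 2.2 Confidence sets in fixed dimension

For fixed $k$, the divergence requires neither normality nor uniform sparsity. Consider experiments $\{P_{n,\theta}:\theta\in\mathbb R^k\}$ and an estimator that is sparse in the sense of Pötscher (2009), that is, $P_{n,\theta}(\hat\theta_{n,i}=0)\to1$ whenever $\theta_i=0$.

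**Proposition 9** *Let $k$ be fixed, and let the experiments be locally asymptotically normal at $0$ with rate $\sqrt n$. Let $C_n$ be convex, jointly measurable, and based on a sparse estimator, with $\liminf_n\inf_\theta P_{n,\theta}(\theta\in C_n)\ge\delta$. Then $n^{k/2}\sup_\theta E_{n,\theta}\operatorname{vol}C_n\to\infty$.*

**Proof.** Write $Q_{n,\gamma}=P_{n,\gamma/\sqrt n}$. Let $D_n=\sqrt n\,C_n$ if $\hat\theta_n=0$, and let $D_n$ be empty otherwise. As in Pötscher (2009), sparsity and contiguity give $\liminf_nQ_{n,\gamma+h}(\gamma+h\in D_n)\ge\delta$ for all $\gamma$ and $h$.

Under $Q_{n,\gamma+h}$, the log-likelihood ratio of $Q_{n,\gamma}$ has a normal limit law. This law does not depend on $\gamma$, and its mean and variance are bounded for $|h|\le1$. Hence $\liminf_nQ_{n,\gamma}(\gamma+h\in D_n)\ge c$ for $|h|\le1$, with $c>0$ independent of $\gamma$ and $h$. Integrate over $h$, as in Pratt (1961), and apply Fatou's lemma. Under $Q_{n,\gamma}$, the expected volume of $D_n\cap\{x:|x-\gamma|\le1\}$ is then at least $c\omega_k-o(1)$.

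For $|\gamma|>1$, polar coordinates show that a convex set containing $0$ has at most the fraction
$$
1-\Big(\frac{|\gamma|-1}{|\gamma|+1}\Big)^k\le\frac{2k}{|\gamma|}
$$
of its volume in the shell $|\gamma|-1\le|x|\le|\gamma|+1$. So the expected volume of $D_n$ is at least $c\omega_k|\gamma|/(2k)-o(1)$. Since $\gamma$ is arbitrary, the claim follows. ∎

## 3 An Example: A convex confidence set based on selection by BIC

Consider a Gaussian regression with $n$ observations, $k=k_n\ge2$ orthogonal regressors and known variance. All-subset selection by BIC, followed by least squares, is hard-thresholding of the standardized coefficients at $\lambda^2=\log n$. The probability that any zero coefficient is estimated as nonzero is at most $k/\sqrt n$. The estimator therefore finds all zeros with probability tending to one if $k=o(\sqrt n)$.

For $k\ge k_0(\delta,1)$, Corollary 3 shows that a convex set based on this estimator can dominate the standard set if and only if
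$$
n\le\exp(q_k/2). \tag{17}
$$
For fixed $\eta>0$ and large $n$, domination is thus possible if $k\ge(2+\eta)\log n$, and impossible if $k\le(2-\eta)\log n$. If $k=o(\log n)$, Theorem 8 shows that the maximal expected volume of every honest convex set based on the estimator, divided by $v_k$, diverges.

The diameter is large in all these regimes. At $\theta=(\lambda/2,\dots,\lambda/2)'$, at least half of the coordinates of $\hat\theta$ vanish with probability tending to one. Every honest set based on $\hat\theta$ then has diameter at least $\sqrt{k(\log n)/8}$ with probability at least $\delta-o(1)$. The standard ball has diameter of order $\sqrt k$. The dominating set (5) is a slightly shifted and reduced ball to which a cone, possibly a very long one, is attached. Whenever the estimate lies outside that ball, it is the tip of the cone.

We have not computed a numerical value for $k_0$. The following bound, which makes no use of the Stein effect, holds in every dimension $k\ge2$ and at every level.

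**Proposition 10** *Let $\Sigma=I$ and $k\ge2$, and let $\hat\theta$ be a thresholding estimator with $2\lambda^2\le q_k$. Then $\operatorname{conv}(S(y)\cup\{\hat\theta(y)\})$ is honest and has volume less than $1.06\,v_k$ for every $y$.*

**Proof.** The set contains $S(y)$, so it is honest. We have $|\hat\theta(y)-y|^2\le kq_k/2$, which settles the case $k=2$. For $k\ge3$, apply Lemma 4 with $1+u\le k/2$. Bound the integrand by $\exp\{-(k-1)/(2t^2)\}$ and substitute $a=\sqrt{k-1}/t$. Since $2(k-1)/k\ge4/3$, we obtain, with $\varphi=\Phi'$ and $a_0=\sqrt{4/3}$,
$$
H_k(u)\le\int_{a_0}^\infty\frac{\varphi(a)}{a^2}\,da=\frac{\varphi(a_0)}{a_0}-\Phi(-a_0)<0.054 .\qquad∎
$$

For instance, with $k=20$ and $\delta=0.95$, condition (17) holds for all $n$ up to six million. For these sample sizes, an honest convex set can contain the BIC estimate at a cost of less than six percent in volume.

## References

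Amann, N. and Schneider, U. (2023). Uniform asymptotics and confidence regions based on the adaptive Lasso with partially consistent tuning. *Econometric Theory* 39. arXiv:1810.02665.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Brandwein, A. C. and Strawderman, W. E. (1991). Generalizations of James–Stein estimators under spherical symmetry. *Ann. Statist.* 19, 1639–1650.

Brown, L. D. (1966). On the admissibility of invariant estimators of one or more location parameters. *Ann. Math. Statist.* 37, 1087–1136.

Casella, G. and Hwang, J. T. G. (2012). Shrinkage confidence procedures. *Statist. Sci.* 27, 51–60.

Farchione, D. and Kabaila, P. (2010). Variable-width confidence intervals in Gaussian regression and penalized maximum likelihood estimators. arXiv:1008.4203.

Hwang, J. T. and Casella, G. (1982). Minimax confidence sets for the mean of a multivariate normal distribution. *Ann. Statist.* 10, 868–881.

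Joshi, V. M. (1967). Inadmissibility of the usual confidence sets for the mean of a multivariate normal population. *Ann. Math. Statist.* 38, 1868–1875.

Joshi, V. M. (1969). Admissibility of the usual confidence sets for the mean of a univariate or bivariate normal population. *Ann. Math. Statist.* 40, 1042–1067.

Pötscher, B. M. (2009). Confidence sets based on sparse estimators are necessarily large. *Sankhyā* 71-A, 1–18.

Pötscher, B. M. and Schneider, U. (2010). Confidence sets based on penalized maximum likelihood estimators in Gaussian regression. *Electron. J. Stat.* 4, 334–360.

Pratt, J. W. (1961). Length of confidence intervals. *J. Amer. Statist. Assoc.* 56, 549–567.

Schneider, U. (2016). Confidence sets based on thresholding estimators in high-dimensional Gaussian regression models. *Econometric Reviews* 35, 1412–1455.

Stein, C. (1962). Confidence sets for the mean of a multivariate normal distribution. *J. Roy. Statist. Soc. B* 24, 265–296.

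Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33, 101–125.
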